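# Running Private Mechanisms on a Linear Sketch: A Reverse Shannon Theorem for Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private mechanisms release, or compute on, a noisy copy $x+Z$ of their input. We ask how much space is needed to produce that copy when $x\in\mathbb R^N$ arrives as a stream of additive updates. We prove that if the coordinates of $Z$ are independent and log-concave, then on every input set $O((c+1)\log^3(N/\delta))$ linear measurements suffice to sample $x+Z$ within total variation $\delta$. Here $c$ is the capacity of the mechanism on that set. One may also take $c$ to be the number of bits needed by the best unrestricted offline encoder, so the bound is optimal up to logarithmic factors.

Log-concave noise with independent blocks of dimension $b$ costs a further factor $b^{O(1)}$, and a polynomial factor is necessary: we construct a $K$-norm mechanism of capacity $O(\log^2N)$ that needs nearly $N$ measurements. Log-concavity cannot be dropped either. As applications, we give one-pass versions of arbitrary private algorithms for spectral low-rank approximation, and of exponential mechanisms with linear scores.

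## 1 Introduction

The matrices used in data analysis are often sensitive, too large to store, and constantly updated. Linear sketches handle size and updates: one stores $\Pi x$ for a random matrix $\Pi$ with few rows. Differential privacy handles sensitivity, most often by adding noise.

**Motivation of this work.** Upadhyay [U14] asked whether linear algebra can be done privately in one pass and in the space of non-private sketches. He noted that the accurate private algorithms then known needed several passes. That paper and its successors design a mechanism for each task, and then have to compare its error with that of the offline mechanisms. We ask whether the offline mechanism itself can be run, with the same output distribution, by a curator who has kept only a sketch.

**Sketches as a source of noise.** Our starting point is the second sketch generator of [U14]. It reuses a Gaussian matrix $\Omega$ and returns $\Omega^{\mathsf T}\Omega x$, so that the error of the sketch serves as the noise. This error depends on $x$, and the map is not private when one $\Omega$ is shared by several columns [HDSS26]. We use no result of [U14], but we pursue its idea. We show that the error of a sketch can be made independent of the input, with a prescribed log-concave law.

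**Privacy model used in this paper.** The input $x$ is the sum of a stream of positive and negative updates. Two inputs are neighbours if their difference lies in a fixed symmetric set $\mathcal E$. This covers changes of one entry, changes of one row, the rank-one changes of [U14], and the spectral-norm changes of [KT13].

**Definition 1.1.** An algorithm $\mathfrak M$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathfrak M(x)\in S]\le e^\varepsilon\Pr[\mathfrak M(x')\in S]+\delta$ for all neighbours $x,x'$ and all events $S$.

### 1.1 Problem Statements and our Results

We measure space by the number of real linear measurements. The random tape that defines $\Pi$ is secret and is not counted; Section 5.2 converts our bounds to bits. We do not bound the time or workspace of the decoder.

**Problem 1 (simulation).** Given a noise vector $Z$, a set $T\subset\mathbb R^N$ and $\delta>0$, find a random matrix $\Pi$ with few rows and a decoder that sees $\Pi x$ and the tape. For every $x\in T$, the law of the output must be within total variation $\delta$ of the law of $x+Z$.

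The *capacity* of the mechanism on $T$ is $\sup I(X;X+Z)$, in nats, over random variables $X$ in $T$ independent of $Z$. The reverse Shannon theorem [BSST02, HJMR10] says that an encoder holding all of $x$ can simulate the mechanism with about this many bits. That encoder is nonlinear and cannot process updates.

We say that $Z$ is *log-concave with block size $b$* if its coordinates split into independent blocks of dimension at most $b$, each with a log-concave density.

> **Theorem (Informal).** If $Z$ is log-concave with block size $b$ and has capacity $c$ on $T$, then $O(b^5(c+1)\log^3(N/\delta))$ measurements solve Problem 1. The same holds if $c$ is the number of bits used by any encoder that simulates the mechanism with error $1/4$.

See Theorem 3.1. The case $b=1$ includes Laplace, truncated Laplace, Gaussian, uniform, exponential, logistic and Gumbel noise. The densities may differ between coordinates and need not be smooth or symmetric. Mechanisms that add noise to a linear image of $x$ are included too. Theorem 3.5 makes the simulator private on all inputs, also outside $T$.

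> **Theorem (Informal).** For every fixed $\beta<1$, some $K$-norm mechanism has capacity $O(\log^2N)$ on a ball and cannot be simulated there with $N^\beta$ measurements. Some noise with independent coordinates, which is not log-concave, has capacity $O(\log^2N)$ and needs more than $\sqrt N$ measurements.

See Theorem 3.6. A $K$-norm mechanism [HT10] adds noise with density proportional to $e^{-\|z\|_K}$, which is log-concave. So the overhead for block size $b$ must be at least $b^{1-o(1)}$.

| Method | Handles updates | Reproduces the offline mechanism | Size |
|---|---|---|---|
| Channel simulation [HJMR10, LCÖL24] | no | yes | about $c$ bits |
| Private sketches [U14, U18, ZQR+22] | yes | no | depends on the task |
| This paper, $b=1$ | yes | within $\delta$ | $O((c+1)\log^3(N/\delta))$ measurements |

*Table 1: Comparison with earlier methods.*

**Comparison and tightness.** The memory of any streaming algorithm is an encoding of its input. Hence for $b=1$ our bound is optimal for every noise and every input set, up to logarithms and the word size. We have not determined the best powers of $b$ and of the logarithm. Since the simulation has error $\delta$, a pure mechanism becomes an approximately private one.

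### 1.2 Our Techniques

**Decomposing log-concave noise.** The main step writes every log-concave density, up to a small error, as a positive mixture of Gaussians that are nearly as wide as its Hellinger geometry allows. Ordinary deconvolution gives signed weights. We use the harmonic average $H_\nu p=1/((1/p)*\nu)$ instead. For log-concave $p$ it satisfies $(H_\nu p)*\nu\le p$, and it loses mass proportional to a *squared* Hellinger distance. These operators compose, so one decomposition serves all scales.

**Removing the trace of the sketch.** We locate the input roughly, then recover the few coordinates on which the sampled Gaussian is too narrow. What remains has small Euclidean norm, and we add Gaussian noise to it by reusing a Gaussian sketch. The intermediate estimates are not private, but they cancel from the law of the output.

**Related Works.** Blocki et al. [BBDS12] showed that a random projection can itself give privacy. General conversions are known for scalar approximation algorithms [BGMZ23] and for sanitizers on insertion-only streams [KS21]. Space lower bounds for private algorithms appear in [DSWZ23, ELM26].

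Several of our tools are borrowed. Mixture representations are standard in channel simulation [SLL23], and Laplace noise is a classical Gaussian scale mixture [AM74]. Our first stage is a Lévy sketch in the sense of [PW25]. Random rescaling followed by heavy hitters comes from precision sampling [AKO11]. Sampling from the positive part of a signed kernel appears in [LBP24]. The covering argument is standard in minimax theory [YB99], and the random body in our lower bound is modelled on Nazarov's [Naz03].

## 2 Notations and Basic Preliminaries

We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $C$ for a large absolute constant. Throughout, $\varepsilon\le1$, $\delta\le1/10$ and $L=\ln(N/\delta)$. For distributions, "within $\delta$" refers to total variation.

**Hellinger distance.** For a density $p$ on $\mathbb R^b$, let
$$h(v)=1-\int\sqrt{p(z)p(z+v)}\,dz .$$
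This function is continuous and even. Its square root is subadditive, so $h(2v)\le4h(v)$. By Plancherel's theorem, $1-h$ is the characteristic function of the *spectral density* $(2\pi)^{-b}|\widehat{\sqrt p}|^2$. If $p$ is log-concave, so is $1-h$, by Prékopa's theorem. In that case the sets
$$C_j=\{v:h(v)\le4^{-j}\},\qquad j\ge1,$$
are symmetric convex bodies with $2C_{j+1}\subset C_j$. Their norms satisfy
$$\min\{1,\|v\|_{C_j}^2\}\le4^{j+1}h(v).\tag{1}$$
This is clear if $v=0$ or $h(v)>4^{-j}$. Otherwise, take the largest integer $i$ with $4^ih(v)\le4^{-j}$ and note that $2^iv\in C_j$.

For noise with independent blocks, put $D(v)=\sum_i h_i(v_i)$, summing over blocks. The Hellinger affinity of $Z$ and $v+Z$ is $\prod_i(1-h_i(v_i))\le e^{-D(v)}$.

**Convex bodies.** Let $K\subset\mathbb R^b$ be a symmetric convex body. John's theorem gives an ellipsoid $E$ with $E\subset K\subset\sqrt bE$. Auerbach's lemma gives $v_1,\dots,v_b\in K$ with $K/b\subset\operatorname{conv}(\pm v_i)$.

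**Gaussian distribution.** In dimension $r$, $\Pr[|g|>\sqrt r+t]\le e^{-t^2/2}$. For $r\le n$, the singular values of an $r\times n$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt r+t)$ except with probability $2e^{-t^2/2}$.

If $\zeta$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge3$, then $\mathbb E\cos(t\zeta_1)>0$ for $0\le t\le n/2-1$. Indeed, this is a positive multiple of the Bessel function $J_{n/2-1}(t)$, whose first positive zero exceeds its order [Wat44, §15.3].

**Lemma 2.1 (CountSketch [CCF02]).** From $O(K\log(N/\delta))$ random linear measurements of $u\in\mathbb R^N$, one obtains with probability $1-\delta$ a vector $\tilde u$ with $\|\tilde u-u\|_\infty\le|u_{-K}|/\sqrt K$. Here $u_{-K}$ is $u$ without its $K$ largest coordinates in absolute value.

## 3 Generating Private Noise from a Sketch

**Theorem 3.1.** Let $Z$ be log-concave with block size $b$.

(i) Let $m\ge1$ and let $\mathcal D\subset\mathbb R^N$ have at most $e^m$ points. There is a sketch with $O(b^5mL^3)$ measurements whose output is within $\delta$ of $x+Z$ whenever
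$$\min_{y\in\mathcal D}D(x-y)\le m.\tag{2}$$

(ii) Suppose that the capacity on $T$ is at most $c$, or that some $c$-bit encoder with shared randomness simulates the mechanism on $T$ within $1/4$. Then $T$ satisfies (2) for some such $\mathcal D$, with $m=2c+4$.

The mechanism is in Figure 1. Its ingredients are supplied by the three lemmas that follow.

> **Initialization.** Put $K=\lceil Cb^5mL^2\rceil$. Draw $\lceil CmL\rceil$ independent vectors $\xi_t\in\mathbb R^N$. Independently for each block, $\xi_t$ is the sum of a Poisson$(1/m)$ number of samples from that block's spectral density. Apply Lemma 3.3 independently to each block, with $\eta=\delta/N$, to draw a vector $M$ and a block-diagonal matrix $S$. Draw a CountSketch $\Psi$ with parameter $K$, and a standard Gaussian matrix $\Omega$ with $900K$ rows.
>
> **Data-structure update.** Maintain all $\langle\xi_t,x\rangle$, together with $\Psi S^{-1}x$ and $\Omega S^{-1}x$.
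>
> **Answering.**
> 1. Choose $y\in\mathcal D$ maximizing the average of $\cos\langle\xi_t,x-y\rangle$.
> 2. Compute the CountSketch estimate of $u=S^{-1}(x-y)$. Zero its entries of absolute value at most $2$, and call the result $\hat u$.
> 3. Apply Lemma 3.4 to $\Omega(u-\hat u)$ to obtain $w$. Output $y+M+S(\hat u+\Omega^{\mathsf T}w)$.

*Figure 1: The simulator.*

For a symmetric, compactly supported probability measure $\nu$, define $H_\nu f=1/((1/f)*\nu)$, with $1/0=\infty$ and $1/\infty=0$.

**Lemma 3.2.** Let $f$ be a log-concave function and $p$ a log-concave density on $\mathbb R^b$.

(a) $H_\nu f$ is log-concave, and $H_{\nu*\nu'}=H_\nu H_{\nu'}$.

(b) $(H_\nu f)*\nu\le f$ almost everywhere.

(c) If $\nu$ is supported in $C_j/b$, then $\int H_\nu p\ge1-8b\,4^{-j}$.

*Proof.* (a) Averages of log-convex functions are log-convex, by Hölder's inequality. The identity is associativity of convolution.

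(b) Let $F(z)=e^{\langle a,z\rangle+a_0}$ and $\Lambda=\int e^{\langle a,v\rangle}d\nu(v)$. By symmetry $H_\nu F=F/\Lambda$, and so $(H_\nu F)*\nu=F$. Since $H_\nu$ is monotone, $(H_\nu f)*\nu\le F$ for every such $F\ge f$. A log-concave function equals the infimum of these majorants almost everywhere.

(c) Take Auerbach vectors $v_i\in C_j$, and let $f_i(z)$ be the harmonic mean of $p(z+v_i)$ and $p(z-v_i)$. The function $v\mapsto1/p(z+v)+1/p(z-v)$ is even and convex. On $C_j/b$ it is therefore at most its largest value at the $v_i$, which gives $H_\nu p\ge\min_if_i$.

A harmonic mean is at most the geometric mean, so log-concavity gives $f_i\le p$. Hence $p-H_\nu p\le\sum_i(p-f_i)$. For nonnegative $P,Q$ we have
$$\frac{P+Q}2-\frac{2PQ}{P+Q}\le(\sqrt P-\sqrt Q)^2 .$$
Integrating gives $\int(p-f_i)\le2h(2v_i)\le8\cdot4^{-j}$. ∎

**Lemma 3.3 (Gaussian decomposition).** Let $p$ be a log-concave density on $\mathbb R^b$ and $0<\eta<1/2$. There are a random vector $M$ and a random invertible matrix $S$, jointly independent of $g$, such that $M+Sg$ is within $\eta$ of $p$ and, for every $v$,
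$$\mathbb E\sum_{i=1}^b\min\{1,(S^{-1}v)_i^2\}\le Cb^5\ln^2(b/\eta)\,h(v).$$

*Proof.* Put $J=\lceil\log_4(16b/\eta)\rceil$ and $\lambda=\sqrt b+\sqrt{2\ln(2/\eta)}$. Let $A_j$ map the unit ball onto the John ellipsoid of $C_j$, and put $S_j=A_j/(2b\lambda)$. Let $\nu_j$ be the law of $S_jg$ conditioned on $|g|\le\lambda$. It is supported in $C_j/(2b)$. Since $2C_{j+1}\subset C_j$, the measure $\mu_j=\nu_j*\dots*\nu_J$ is supported in $C_j/b$.

Define $q_j=H_{\mu_j}p$ and
$$r_1=q_1,\qquad r_j=q_j-q_{j-1}*\nu_{j-1}\quad(2\le j\le J).$$
By Lemma 3.2(a), $q_j$ is log-concave and $q_{j-1}=H_{\nu_{j-1}}q_j$. So $r_j\ge0$ by part (b). Since $\nu_{j-1}*\mu_j=\mu_{j-1}$, the following sum telescopes:
$$\sum_{j=1}^Jr_j*\mu_j=q_J*\mu_J\le p.\tag{3}$$
By part (c), its mass is at least $1-\eta/2$.

Choose $I=j$ with probability $\int r_j$. Then draw $M$ from the normalization of $r_j*\mu_{j+1}$, where $\mu_{J+1}$ is the point mass at $0$. With the leftover probability, set $I=J$ and $M=0$. Put $S=S_I$. The conditioning on $|g|\le\lambda$ changes a law by at most $\eta/2$, so (3) shows that $M+Sg$ is within $\eta$ of $p$.

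For $j\ge2$, part (c) gives $\Pr[I=j]\le1-\int q_{j-1}\le32b\,4^{-j}$. The last bound is trivial for $j=1$. John's theorem gives $|S_j^{-1}v|^2\le4b^3\lambda^2\|v\|_{C_j}^2$. Using (1),
$$\mathbb E\min\{b,|S^{-1}v|^2\}\le\sum_{j=1}^J32b\,4^{-j}\cdot4b^3\lambda^2\cdot4^{j+1}h(v)=512\,b^4\lambda^2J\,h(v).$$
This implies the claim. ∎

The last ingredient replaces $\Omega^{\mathsf T}\Omega v$ by $\Omega^{\mathsf T}w$, for a unit vector $w$ drawn after seeing $\Omega v$.

**Lemma 3.4.** Let $\Omega$ be an $r\times N$ standard Gaussian matrix, $r\ge6$. There is a randomized map from $\Omega v$ to a unit vector $w$ such that $\Omega^{\mathsf T}w$ is within $e^{-r/2}$ of $v+g$ whenever $|v|^2\le r/100$.

*Proof.* Let $(w,w')$ be a uniformly random orthonormal pair in $\mathbb R^r$. For $a\in\mathbb R^r$ define
$$F(a,w)=\mathbb E\big[e^{\langle w,a\rangle}\cos\langle w',a\rangle\mid w\big].$$
The function $e^{z_1}\cos z_2$ is harmonic, so its mean over every sphere centred at $0$ is $1$. Thus $\mathbb E_wF(a,w)=1$ for every $a$.

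For fixed $(w,w')$, the vectors $\Omega^{\mathsf T}w$ and $\Omega^{\mathsf T}w'$ are independent standard Gaussians. Hence, for bounded $f$,
$$\mathbb E\big[F(\Omega v,w)f(\Omega^{\mathsf T}w)\big]=\mathbb E\big[e^{\langle g,v\rangle-|v|^2/2}f(g)\big]=\mathbb Ef(v+g).$$

Given $a=\Omega v$, draw $w$ with density proportional to the positive part $F_+(a,\cdot)$. This density is at $L_1$ distance $2\,\mathbb E_wF_-$ from $F(a,\cdot)$, so the total variation error is at most $\mathbb EF_-$. By the Bessel bound of Section 2, $F\ge0$ when $|a|\le(r-3)/2$, and in particular when $|a|\le r/4$. Cauchy–Schwarz now gives
$$\mathbb EF_-\le\mathbb E\big[e^{\langle w,a\rangle}\mathbf 1_{|a|>r/4}\big]\le e^{|v|^2}\Pr[\chi_r>2.5\sqrt r]^{1/2}\le e^{r/100-9r/16}\le e^{-r/2}.\qquad∎$$

*Proof of Theorem 3.1.* (i) The sketch has $O(KL)$ rows. By linearity, every quantity used by the decoder can be computed from it.

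The compound Poisson formula gives $\mathbb E\cos\langle\xi_t,v\rangle=e^{-D(v)/m}$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all the averages in Step 1 are within $0.01$ of their means. Then (2) implies $D(x-y)\le2m$.

The pair $(M,S)$ is independent of $y$. Given such a $y$, the sum $\sum_i\min\{1,u_i^2\}$ splits into independent block contributions in $[0,b]$. By Lemma 3.3 its mean is at most $K/4$. By Chernoff's bound it is at most $K$ with probability $1-\delta$.

In that case $|u_{-K}|^2\le K$, so with probability $1-\delta$ CountSketch errs by at most $1$ in every coordinate. A coordinate retained in Step 2 then has $|u_i|>1$, and a discarded one has $|u_i|\le3$. Therefore
$$|u-\hat u|^2\le9\sum_i\min\{1,u_i^2\}\le9K .$$

Now condition on everything except $\Omega$ and $w$. If the events above hold, Lemma 3.4 shows that the output is within $\delta$ of
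$$y+M+S(\hat u+(u-\hat u)+g)=x+M+Sg .$$
Both $y$ and $\hat u$ have cancelled. After averaging, the output is within $4\delta$ of $x+M+Sg$, which is within $\delta$ of $x+Z$. Rescale $\delta$.

(ii) Suppose that $T$ contains $Q=\lfloor e^m/4\rfloor$ points whose pairwise differences have $D>m$. Maximum likelihood identifies any one of them from $x+Z$ with error at most the sum of the affinities, which is at most $Qe^{-m}\le1/4$.

Under the first hypothesis, Fano's inequality gives $c\ge\frac34\ln Q-\ln2$. Under the second, a $c$-bit message identifies a uniform point with probability at least $1/2$, so $2^c\ge Q/2$. Both contradict $\ln Q\ge2c+2$. Thus a maximal separated subset of $T$ has fewer than $Q$ points, and we take it as $\mathcal D$. ∎

### 3.1 Privacy on Every Input

Privacy must also hold when (2) fails. We therefore test (2) privately. The same test lets the curator choose a noise level after the stream has ended.

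**Theorem 3.5.** Let $Z^1,\dots,Z^R$ be log-concave with block size $b$, with functions $D^1,\dots,D^R$, and put $L=\ln(RN/\delta)$. Assume that:

- each map $x\mapsto\mathfrak M(x+Z^j)$ is $(\varepsilon,\delta)$-private;
- $D^j\le\Delta^2$ on $\mathcal E$ for all $j$, where $\Delta\ge1$;
- $m\ge\max\{\ln|\mathcal D|,\ C(R\Delta L/\varepsilon)^2\}$.

Then there is a sketch with $O(Rb^5mL^3)$ measurements that is $(2\varepsilon,O(\delta))$-private on all of $\mathbb R^N$. Its output is within $O(\delta)$ of that of a procedure which either aborts, or selects $j$ and returns $\mathfrak M(x+Z^j)$ with fresh noise. If (2) holds for $D^i$, this procedure selects some $j\le i$ with probability $1-O(\delta)$.

The first assumption holds for every noise if $\mathfrak M$ is private. If instead $x\mapsto x+Z^j$ is private, it holds for every $\mathfrak M$. In that case one can take $\Delta=2$, because neighbouring outputs have affinity at least $(1-\delta)e^{-\varepsilon}$.

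*Proof.* Run independent copies of Figure 1, each with failure probability $\delta/R$. Fix one, and let $\Gamma(x)$ be the maximum in Step 1. For $v\in\mathcal E$,
$$|\Gamma(x+v)-\Gamma(x)|\le\operatorname{avg}_t|1-e^{\mathrm i\langle\xi_t,v\rangle}|\le\big(2\operatorname{avg}_t(1-\cos\langle\xi_t,v\rangle)\big)^{1/2}.$$
The last average has mean at most $\Delta^2/m$. By Chernoff's bound, the right side is $O(\Delta/\sqrt m)$ except with probability $\delta/R$. So adding Laplace noise of scale $\Theta(R\Delta/(\varepsilon\sqrt m))$ makes $\Gamma$ an $(\varepsilon/R,\delta/R)$-private statistic. By the choice of $m$, this noise has magnitude at most $0.01$ except with probability $\delta/R$.

Select the first copy whose noisy value is at least $0.3$, and abort if there is none. Finish that copy and apply $\mathfrak M$. Except with probability $O(\delta)$, every copy satisfying (2) passes, and every passing copy has $D^j(x-y)\le2m$. Steps 2 and 3 need only this inequality.

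On every input, the output is therefore within $O(\delta)$ of the stated procedure. That procedure is $(2\varepsilon,2\delta)$-private by composition. ∎

### 3.2 Tightness of the Hypotheses

**Theorem 3.6.** In each case below, for large $N$ there is a Euclidean ball on which the mechanism has capacity $O(\log^2N)$, and on some point of which any given sketch with $s$ measurements has total variation error $1-o(1)$.

(i) For any fixed $0<\beta<1$ and $s\le N^\beta$: a suitable $K$-norm mechanism.

(ii) For $s\le\sqrt N$: a suitable noise with independent, identically distributed coordinates.

*Proof.* (i) We cut many small caps from a Euclidean ball. The true noise avoids the directions of these caps, and we show that a sketch cannot.

**The norm.** Fix $\gamma\in(\beta,1)$ and let $\bar\Phi$ be the Gaussian tail function. Put
$$\theta=\sqrt{2\gamma\ln N},\qquad t=\frac{\sqrt N}{3\theta},\qquad t_0=t-\frac1t,\qquad\kappa=3\theta^2 .$$
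Uniformly for $0\le a\le\theta^2$, we have $\bar\Phi(t-a/t)=(1+o(1))e^a\bar\Phi(t)$. Draw $\lfloor\theta^2/\bar\Phi(t)\rfloor$ independent standard Gaussian vectors $a_j$, and define
$$\|z\|_K=\sqrt N\max\Big\{|z|,\ \max_j|\langle a_j,z\rangle|/t_0\Big\}.$$
Let $p\propto e^{-\|z\|_K}$ be the density of $Z$, and let $q\propto e^{-\sqrt N|z|}$. Call $z$ *covered* if $\langle a_j,z\rangle>t|z|$ for some $j$.

A fixed unit vector has norm $\sqrt N$ with probability $e^{-(2e+o(1))\theta^2}\ge2e^{-6\theta^2}$. So, with probability at least $e^{-6\theta^2}\ge N^{-12}$, at least an $e^{-6\theta^2}$ fraction of the sphere has this norm. On that event, integration in polar coordinates gives
$$p\le e^{6\theta^2}q,\qquad\Pr[Z\text{ is covered}]\le e^{6\theta^2}(t_0/t)^N\le e^{-3\theta^2}.\tag{4}$$

**Capacity.** Let $T$ be the ball of radius $2\kappa$. Under $q$, the variable $\sqrt N|z|$ has the Gamma$(N)$ law, so (4) gives $\mathbb E|Z|^{-1}=O(N^{-1/2})$. Using the symmetry of $Z$,
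$$\mathrm{KL}(x+Z\,\|\,q)\le6\theta^2+\sqrt N\,\mathbb E\frac{2\langle Z,x\rangle+|x|^2}{2|Z|}=O(\theta^4)\qquad(x\in T).$$
This bounds the capacity.

**Typical outputs.** Put $r=\lfloor\theta^2N^\gamma/2\rfloor$. Call $Y$, with direction $u=Y/|Y|$, *typical* if:

- $\big||Y|-\sqrt N\big|\le N^{1/4}$;
- at least $r$ indices satisfy $\langle a_j,u\rangle\ge t-\theta^2/(2t)$;
- the matrix $B$ whose rows are the projections of $a_j/\sqrt N$ onto $u^\perp$, for the first $r$ such indices, has singular values in $1\pm3\sqrt{r/N}$.

Take the random input $x=\kappa g/\sqrt N$, and first let $Y=x+Z_0$ with $Z_0\sim q$. The expected number of indices in the second condition is $(1+o(1))\theta^2N^\gamma$. The projections are Gaussian and independent of that selection. So $Y$ is atypical with probability $\exp(-N^{\Omega(1)})$.

By Markov's inequality, we can fix the $a_j$ so that a bound of this form and (4) both hold. By (4), the true output $Y=x+Z$ then satisfies, with probability $1-o(1)$,
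$$Y\text{ is typical and }Y-x\text{ is not covered}.\tag{5}$$

**Outputs of a sketch.** Let $Y$ now be the decoder's output, $E$ the row space of the sketch, and $g_E$ the projection of $g$ onto $E$. Given the tape and $g_E$, the vector $g-g_E$ is standard Gaussian on $E^\perp$ and independent of $Y$. Also $|g_E|^2\le s\theta$ with probability $1-o(1)$. Condition on the tape, on such a $g_E$, and on a typical $Y$.

Draw a fresh standard Gaussian $g'_E$ on $E$, so that $g'=g-g_E+g_E'$ is standard Gaussian on $\mathbb R^N$. Choose $O$ with orthonormal rows and $\|B+O\|_2\le3\sqrt{r/N}$. Then
$$-Bg=Og'-(B+O)g'+Bg_E'-Bg_E .$$
The coordinate variances of $Bg'_E$ sum to at most $4s$, and $|Bg_E|^2\le4s\theta$. So on some fixed set of at least $r/2$ coordinates, each of the last three terms has mean square $N^{-\Omega(1)}$. These terms are Gaussian or constant. With probability $1-o(1)$, their sum has magnitude at most $1/\theta$ on all those coordinates.

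The coordinates of $Og'$ are independent standard Gaussians, and $(r/2)\bar\Phi(\theta+2/\theta)=\Omega(\theta)$. Thus, with probability $1-o(1)$, some $j$ has $(-Bg)_j>\theta+1/\theta$.

Put $z=Y-x$ and $\rho=\langle z,u\rangle=\sqrt N(1+O(N^{-1/4}))$. Then $|z|\le\rho+|x|^2/(2\rho)$. Also $|x|^2=\kappa^2(1+O(N^{-1/4}))$ with probability $1-o(1)$. Hence
$$\langle a_j,z\rangle-t|z|\ \ge\ \kappa(-Bg)_j-\frac{\theta^2\rho}{2t}-\frac{t|x|^2}{2\rho}\ =\ \kappa\big[(-Bg)_j-\theta(1+O(N^{-1/4}))\big]>0 .$$
So the sketch satisfies (5) with probability $o(1)$. Since $x\in T$ with probability $1-o(1)$, part (i) follows by averaging.

(ii) Let $\eta=\ln N/\sqrt N$. Give each coordinate the density proportional to $(1+\eta\cos z)e^{-z^2/(2N^2)}$. For $|x|\le N$, the divergence of $x+Z$ from $\mathcal N(0,N^2I)$ is at most $N\eta^2+1/2$, which bounds the capacity.

Take $x=2\sqrt{\ln N}\,g$ and consider $W=\sum_i\cos(Y_i-x_i)$. For the true output, $W$ has mean at least $\sqrt N\ln N/3$ and variance at most $N$.

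For a sketch with row space $E$, all but $4s$ standard basis vectors have projection onto $E$ of length at most $1/2$. For any two such coordinates, $x_i\pm x_j$ has variance at least $4\ln N$ given the sketch. The corresponding cross term in $\mathbb EW^2$ is therefore at most $N^{-2}$. By Chebyshev's inequality, $|W|\le4s+\sqrt{N\ln N}$ with probability $1-o(1)$. So $W$ distinguishes the two outputs, and we average over $x$ as before. ∎

## 4 Low Rank Approximation

Let $A$ be an $n\times d$ matrix with entries bounded by $(nd)^{O(1)}$, so that $N=nd$. We write $\sigma_i(A)$ for its singular values and $A_\ell$ for its best rank-$\ell$ approximation. Let $\mathcal D$ be a $1$-net, in Frobenius norm, of the rank-$\ell$ matrices with polynomially bounded entries. Rounding the two factors gives $\ln|\mathcal D|=O((n+d)\ell L)$.

For Laplace noise of scale $1/\varepsilon$, we have $h(t)\le\min\{1,\varepsilon^2t^2/8\}$. Suppose that $A$ is the sum of such a rank-$\ell$ matrix, a matrix with $o$ nonzero entries, and a matrix of Frobenius norm at most $\rho$. Theorem 3.1 then reproduces the Laplace mechanism on all $nd$ entries from
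$$O\big(((n+d)\ell L+o+\varepsilon^2\rho^2)L^3\big)$$
measurements. The next result needs no advance bound on the residual and applies to any offline algorithm.

**Theorem 4.1.** Suppose that neighbours differ by at most $F\ge1$ in Frobenius norm. Let $\mathfrak M$ be $(\varepsilon,\delta)$-private, and suppose that on every real matrix $Y$ it returns a rank-$k$ matrix with $\|Y-\mathfrak M(Y)\|_2\le\sigma_{k+1}(Y)+\tau$ with probability $1-\beta$.

For any $\ell\le\min\{n,d\}$ with $(n+d)\ell\ge\varepsilon^{-2}$, there is a $(2\varepsilon,O(\delta))$-private sketch with $(n+d)\ell L^{O(1)}$ measurements. It returns a rank-$k$ matrix $\bar A$ with
$$\|A-\bar A\|_2\le\sigma_{k+1}(A)+\tau+O\Big(\frac{\|A-A_\ell\|_F+F/\varepsilon}{\sqrt\ell}\Big)$$
with probability $1-\beta-O(\delta)-2e^{-(n+d)}$.

*Proof.* Put $m_0=(n+d)\ell$. Apply Theorem 3.5 to Gaussian noise of standard deviations $s_j=2^{j-1}F/(\varepsilon\sqrt{m_0})$, for $j\le R=O(L)$. Since $D^j(V)\le\|V\|_F^2/s_j^2$, we may take $\Delta^2=\varepsilon^2m_0$ and $m=O(m_0L^4)$.

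Condition (2) holds once $s_j\ge(\|A-A_\ell\|_F+1)/\sqrt{m_0}$. So the selected level is $O((\|A-A_\ell\|_F+F/\varepsilon)/\sqrt{m_0})$, and the noise has spectral norm at most $3s_j\sqrt{n+d}$. By Weyl's inequality and the triangle inequality, running $\mathfrak M$ on the noisy matrix increases the error by at most twice this norm. ∎

**Comparison with earlier works.** For the neighbours of [U14] we have $F=1$. The Gaussian mechanism followed by truncation gives $\tau=O(\sqrt{(n+d)\ln(1/\delta)}/\varepsilon)$. This removes the factor $\sqrt k$ from the additive term stated there, at the price of logarithmic factors in space. More generally, the offline error $\tau$ enters with coefficient one, and the extra privacy term $F/(\varepsilon\sqrt\ell)$ depends on the dimensions only through $F$.

## 5 Other Applications of the Simulator

### 5.1 Exponential Mechanisms

**Theorem 5.1.** Let $\mu$ be any probability measure on outcomes $\omega$. Let the features $\phi(\omega)\in\mathbb R^N$ have Euclidean diameter at most $\varepsilon$, and put $P_x(d\omega)\propto e^{\langle x,\phi(\omega)\rangle}\mu(d\omega)$. If $m\ge\max\{1,\ln|\mathcal D|\}$, then $O(mL^4)$ measurements suffice to sample within $\delta$ of $P_x$ whenever $\min_{y\in\mathcal D}\varepsilon^2|x-y|^2\le m$.

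*Proof.* We use the proximal sampler of [LST21]. Put $\sigma=1/\varepsilon$. From the state $\omega$, form $z=(x+\sigma g)+\sigma^2\phi(\omega)$. Then draw $\omega'$ with law proportional to
$$\exp\big(\langle z,\phi(\omega')\rangle-\sigma^2|\phi(\omega')|^2/2\big)\,\mu(d\omega').$$
If $\omega\sim P_x$, this is the conditional law of $\omega$ given $z$, so $P_x$ is stationary.

For any two starting states, the laws of $z$ are within $\sigma\varepsilon/\sqrt{2\pi}<1/2$. Hence $O(\log(1/\delta))$ steps suffice. Each step uses the input only through a fresh copy of $x+\sigma g$, which Theorem 3.1 supplies with error $\delta/(CL)$. ∎

Taking $\phi(u)$ proportional to $uu^{\mathsf T}$ on the unit sphere gives the eigenvector distribution used in [CSS12, KT13]. For an $n\times n$ matrix as in Section 4 with $\|A-A_\ell\|_F\le\rho$, it can be sampled in one pass from $(n\ell+\varepsilon^2\rho^2)L^{O(1)}$ measurements.

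### 5.2 Finite Memory

Suppose that $x$ always has integer entries bounded by $X$. Replace a sketch with $s$ rows by a matrix $Q$ with orthonormal rows and the same row space. Round its entries to multiples of $\eta\delta/(sNX)$. Each counter then needs $O(\log(sNX/(\eta\delta)))$ bits, and the stored vector is at distance at most $\eta\delta$ from $Qx$.

Adding $\mathcal N(0,\eta^2I)$ at the end gives a vector within $\delta$ of $Q(x+\eta g)$. So the rounded sketch acts as the exact sketch does on $x+\eta g$. This preserves privacy up to $O(\delta)$, since the neighbour relation is translation invariant. It also preserves simulation up to $O(\delta)$, with $4m$ in place of $m$, if $\eta$ is small enough that $D(\eta g)\le\delta^2$ with probability $1-\delta$.

If the final answer has $a$ bits, Newman's argument [New91] shortens the secret tape. By Hoeffding's inequality, some table of $O((2^a+N\log(2X+1))/\delta^2)$ tapes preserves the probability of every output event on every input to within $\delta$. The table may be public. A non-uniform algorithm then stores only a secret index into it, which takes $a+O(\log(NX/\delta))$ bits.
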